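# Identification and strong uniform consistency in nonparametric censored regression with any number of unlabelled risks

Claude

*Autonomous unpublished manuscript*

**Abstract:** We observe a covariate $X$ and the minimum $Y$ of $p$ times $\mu_k(X)+\varepsilon_k$, whose errors are independent of each other and of $X$. No indicator records which time is the smallest. The number $p$, the regression functions and the error laws are all unknown. Suppose that the differences $\mu_j(X)-\mu_k(X)$ have no atoms, that every risk can occur at almost every covariate value, and that the errors have superexponentially light left tails. We prove that the law of $(X,Y)$ then determines $p$, as the smallest possible number of risks, and the unordered conditional laws of the $p$ times over the follow-up period. A version for other tails excludes cumulative hazards that are exponential polynomials, and needs one more condition if $p\ge3$.

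For nowhere parallel Hölder regression functions of order $\nu\le2$ on $[0,1]^d$, an estimator based on local linear smoothing finds $p$ and recovers all these functions, up to additive constants, at the almost sure uniform rate $(\log n/n)^{\nu/(2\nu+d)}$. This is the optimal rate for complete data. Apart from regularity of the design and the errors, we require that the cumulative hazards be linearly independent modulo exponential polynomials at each covariate value. For errors with light left tails and finite Fisher information, this condition is also necessary for the rate to be attainable locally uniformly.

**Key Words:** censored data; competing risks; identifiability; local linear estimation; missing cause of failure; uniform almost sure consistency.

## 1. Introduction

Nonparametric regression for right-censored data rests on the censoring indicator. Bouhadjera, Ould Saïd and Remita (2020), following Guessoum and Ould Saïd (2008), consider a lifetime $Z=\mu(X)+\varepsilon$ censored by a variable independent of $(X,Z)$. They use the indicator to form synthetic responses, smooth these by local linear fitting, and give the uniform almost sure rate $h^\nu+\sqrt{\log n/(nh)}$. Methods that let the censoring depend on the covariate, such as those of Beran (1981) and Fan and Gijbels (1994), need the indicator too. Yet it is often unavailable. Causes of death go unrecorded, the failed component of a series system is masked, and a traded quantity does not show whether supply or demand was binding (Fair and Jaffee, 1972).

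The model above has a feature that these estimators leave unused: the covariate acts by a shift. We ask whether this alone separates a lifetime from whatever censors it. Censoring that is free of the covariate can be removed by subtracting the cumulative hazards at two covariate values. We treat the general case, where nothing cancels. There is an unknown number of independent risks, each with its own unknown regression function and error law, and no observation carries a label.

Theorem 1 shows that the risks are identified when their regression functions have atomless differences and an exceptional class of hazards is excluded. With three or more risks it also requires light left tails or a nondegeneracy condition on the regression functions. One real covariate can be enough, and no smoothness, exclusion restriction or large support is needed. Theorem 2 shows that, under regularity assumptions and a linear independence condition on the hazards, the rate quoted above holds for all the regression functions at once, up to additive constants. Theorem 3 shows that the rate is optimal for errors with finite Fisher information, and that the independence condition is necessary if the left tails are also light.

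When the cause is observed, Heckman and Honoré (1989) and Lee and Lewbel (2013) use covariates to identify competing risks, even dependent ones. Indicators that are missing at random are treated by van der Laan and McKeague (1998). When no label is observed, the published results known to us are parametric; see Anderson and Ghurye (1977) and Basu and Ghosh (1980). Cherapanamjeri et al. (2022) identify and estimate any number of linear regressions from their maximum, with Gaussian covariates and standard Gaussian errors.

The closest nonparametric work is that of Kitamura and Laage (2018), who exploit shift restrictions in mixtures of regressions through Laplace and Fourier transforms. Those transforms are not available here, since cumulative hazards may be unbounded and are seen only until the end of follow-up. Our main tool is instead a local separation lemma for sums of translates (Lemma 1). The determinant in the proof of Proposition 2.3 is a time-domain version of theirs. Exponential polynomials appear for a similar reason in the theory of analytic webs (Marín, Pereira and Pirio, 2006). Deriving minimum distance rates from linear independence and compactness goes back, for finite mixtures, to Chen (1995); see also Heinrich and Kahn (2018).

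Section 2 defines the model and the estimator, and Section 3 states the assumptions and results. Section 4 gives examples and counterexamples. The proofs are in Section 5.

## 2. Model and estimators

Let $X,\varepsilon_1,\dots,\varepsilon_p$ be independent, with $\varepsilon_k\in(-\infty,+\infty]$. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)$, where

$$Z_k=\mu_k(X)+\varepsilon_k,\qquad Y=\min_{1\le k\le p}Z_k .$$

One may regard $Z_1$ as the lifetime, or its logarithm, and the other times as censoring it. The parameter $\theta$ consists of $p$, the real functions $\mu_k$ and the error laws.

Put $\overline F_k(s)=\mathbb P(\varepsilon_k>s)$ and $A_k=-\log\overline F_k$. The function $A_k$ is finite exactly on a half-line $(-\infty,\omega_k)$, with $\omega_k\le+\infty$. Write

$$S_k(t|x)=\overline F_k(t-\mu_k(x)),\qquad \Lambda_k(t|x)=A_k(t-\mu_k(x)).$$

The follow-up period at $x$ is $J(x)=(-\infty,\tau(x))$, where $\tau(x)=\min_k(\omega_k+\mu_k(x))$. The conditional survival function of $Y$ is $S_\theta=\prod_kS_k$, so

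$$\Lambda(t|x):=-\log S_\theta(t|x)=\sum_{k=1}^pA_k(t-\mu_k(x)),\qquad t\in J(x). \tag{1}$$

For estimation, $X$ takes values in $\mathcal C=[0,1]^d$. Fix $0<\nu\le2$ and $L>0$. Let $\|\cdot\|_\nu$ be the usual norm of $C^{0,\nu}(\mathcal C)$ if $\nu\le1$, and of $C^{1,\nu-1}(\mathcal C)$ if $\nu>1$. Let $\Theta_q$ be the set of parameters with $q$ risks, arbitrary error laws, $\|\mu_k\|_\nu\le L$ and $\mu_k(0)=0$. The last condition is a normalization, since a constant can be moved into the error. Convergence in $\Theta_q$ means uniform convergence of the regression functions and weak convergence of the error laws.

The loss is

$$\ell(\tilde\theta,\theta)=\min_\pi\max_k\sup_{x\in\mathcal C}|\tilde\mu_{\pi(k)}(x)-\mu_k(x)|,$$

where $\pi$ runs over permutations. It is $+\infty$ if the numbers of risks differ.

Given a kernel $K$ and a bandwidth $h=h_n$, put $K_i=K((X_i-x)/h)$, $\xi_i=(1,(X_i-x)^\top/h)^\top$ and

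$$M_n(x)=\frac1{nh^d}\sum_{i=1}^nK_i\xi_i\xi_i^\top,\qquad w_i(x)=\frac{K_i}{nh^d}\,(1,0,\dots,0)\,M_n(x)^{-1}\xi_i .$$

The weights are zero if $M_n(x)$ is singular. The local linear estimator of $S_\theta$ is

$$\widehat S(t|x)=\sum_{i=1}^nw_i(x)\mathbf 1_{\{Y_i>t\}}.$$

We project it on the model. Define

$$\|G\|=\sup_{x\in\mathcal C}\int_{\mathbb R}|G(t|x)|e^{-|t|}dt,\qquad D_n(q)=\inf_{\tilde\theta\in\Theta_q}\|\widehat S-S_{\tilde\theta}\|,\qquad r_n=h^\nu+\sqrt{\frac{\log n}{nh^d}} .$$

Let $\widehat p$ be the smallest $q\ge1$ with $D_n(q)\le\sqrt{r_n}$, or $1$ if there is none. Our estimator is an element $\widehat\theta$ of $\Theta_{\widehat p}$, chosen in a fixed countable dense subset, such that

$$\|\widehat S-S_{\widehat\theta}\|\le D_n(\widehat p)+1/n .$$

Its regression functions and conditional survival functions are denoted by $\widehat\mu_k$ and $\widehat S_k$.

## 3. Assumptions and main results

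An *exponential polynomial* (e.p.) is a real function of the form $\sum_jQ_j(t)e^{z_jt}$, with finitely many complex polynomials $Q_j$ and complex exponents $z_j$. The zero function is included. We say that the errors have *light left tails* if $\mathbb P(\varepsilon_k\le t)=o(e^{Mt})$ as $t\to-\infty$, for all $k$ and $M$. Gaussian errors and errors bounded below have this property. The letters $c$ and $C$ denote positive constants that may change from line to line.

In the first theorem, $X$ takes values in any measurable space and the regression functions are only measurable. We assume the following.

- **I1.** For $j\ne k$, the law of $\mu_j(X)-\mu_k(X)$ has no atoms.
- **I2.** For almost every $x$, none of the functions $\Lambda_k(\cdot|x)$ is an e.p. on $J(x)$.

**Theorem 1.** *Let $\theta$ satisfy I1 and I2. Let $\tilde\theta$ be any parameter, with $q$ risks, that gives the same law of $(X,Y)$. Then $q\ge p$. Suppose that $q=p$ and that one of the following holds:*

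*(a) the errors of $\theta$ have light left tails;*

*(b) $p\le2$;*

*(c) $\mathbb P\big(\sum_ka_ke^{-z\mu_k(X)}=0\big)=0$ for every $a\in\mathbb C^p\setminus\{0\}$ and every $z$ with $\operatorname{Re}z>0$.*

*Then, for almost every $x$, there is a permutation $\pi$ such that $\tilde S_{\pi(k)}(\cdot|x)=S_k(\cdot|x)$ on $J(x)$ for all $k$.*

For estimation we use the following assumptions.

- **A1.** $h\to0$ and $nh^d/\log n\to\infty$.
- **A2.** $K$ is nonnegative, Lipschitz and supported in the unit ball, with $K(0)>0$.
- **A3.** $X$ has a density that lies between two positive constants on $\mathcal C$.
- **A4.** $\theta\in\Theta_p$. If $\nu>1$, each $\varepsilon_k$ with $\mu_k\not\equiv0$ has on $\mathbb R$ a density $f_k$ of bounded variation.
- **A5.** For $j\ne k$, the function $\mu_j-\mu_k$ is not constant on any nonempty open subset of $\mathcal C$.
- **A6.** For every $x\in\mathcal C$, no nontrivial linear combination of $\Lambda_1(\cdot|x),\dots,\Lambda_p(\cdot|x)$ is an e.p. on $J(x)$.

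**Remarks on the assumptions.** Conditions such as I1 and A5 are unavoidable, because two risks with parallel regression functions merge into one. With light left tails, I2 says only that each risk can occur before $\tau(x)$, and A6 is ordinary linear independence; see (E2) in Section 5. The permutation in Theorem 1 may depend on $x$, since two risks with the same error law can be exchanged on any set of covariate values.

**Theorem 2.** *Under A1–A6, almost surely $\widehat p=p$ for all large $n$ and, after relabelling the estimated risks,*

$$\max_k\sup_{x\in\mathcal C}|\widehat\mu_k(x)-\mu_k(x)|=O_{a.s.}\left(h^\nu+\sqrt{\frac{\log n}{nh^d}}\right).$$

*If moreover the errors are bounded below, then with the same labels, for all real $t_0<t_1<\min_{\mathcal C}\tau$,*

$$\max_k\sup_{x\in\mathcal C}\int_{t_0}^{t_1}|\widehat S_k(t|x)-S_k(t|x)|\,dt=O_{a.s.}(r_n).$$

For nonnegative times, the last statement covers the restricted means $\mathbb E[\min(Z_k,t_1)|X=x]$, with no unknown additive constant. The choice $h=(\log n/n)^{1/(2\nu+d)}$ gives the rate

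$$\psi_n=(\log n/n)^{\nu/(2\nu+d)}.$$

Theorem 2 follows from four propositions. The third is the main one. It says that recovering the regression functions from the law of the minimum is a Lipschitz operation.

**Proposition 2.1.** *Under A1–A4, $\mathbb P(\|\widehat S-S_\theta\|>Cr_n)\le n^{-2}$ for $n\ge n_0$. The constants $C$ and $n_0$ depend on $\theta$ only through $p$ and, if $\nu>1$, a bound on the total variations in A4.*

**Proposition 2.2.** *Let $\theta\in\Theta_p$ satisfy A5 and A6. If $\tilde\theta\in\Theta_q$, $q\le p$ and $S_{\tilde\theta}=S_\theta$, then $q=p$ and $\ell(\tilde\theta,\theta)=0$.*

**Proposition 2.3.** *Let $\theta\in\Theta_p$ satisfy A5 and A6. There are constants $c,C$ such that, for every $\theta'$ in some neighbourhood of $\theta$ in $\Theta_p$,*

$$\|S_{\tilde\theta}-S_{\theta'}\|\ge c\quad(\tilde\theta\in\Theta_q,\ q<p),\qquad\quad \ell(\tilde\theta,\theta')\le C\|S_{\tilde\theta}-S_{\theta'}\|\quad(\tilde\theta\in\Theta_p).$$

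**Proposition 2.4.** *Let $\theta\in\Theta_p$ satisfy A5 and A6 and have errors bounded below. Let $\tilde\theta_n\in\Theta_p$ and $0<e_n\to0$ satisfy $\|S_{\tilde\theta_n}-S_\theta\|+\max_k\|\tilde\mu_{k,n}-\mu_k\|_\infty=O(e_n)$. Then, for all $k$ and all real $t_0<t_1<\min_{\mathcal C}\tau$,*

$$\sup_{x\in\mathcal C}\int_{t_0}^{t_1}|\tilde S_{k,n}(t|x)-S_k(t|x)|\,dt=O(e_n).$$

We turn to optimality. Let $\mathcal V_\eta$ be the set of $\theta'\in\Theta_p$ that have the error laws of $\theta$ and satisfy $\max_k\|\mu_k'-\mu_k\|_\infty\le\eta$. With the infimum taken over all estimators, put

$$\mathcal R_n(M,\eta)=\inf_{\check\theta}\sup_{\theta'\in\mathcal V_\eta}\mathbb P_{\theta'}\big(\ell(\check\theta,\theta')>M\psi_n\big).$$

**Theorem 3.** *Assume A3 and A5, with $\theta\in\Theta_p$ and $\max_k\|\mu_k\|_\nu<L$. Suppose that each error is real-valued and has an absolutely continuous density with finite Fisher information.*

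*(i) For some $M>0$, $\mathcal R_n(M,\eta)\to1$ for every $\eta>0$. This holds even if all of $Z_1,\dots,Z_p$ are observed.*

*(ii) Under A6, $\mathcal R_n(M,\eta)\to0$ for some $M,\eta>0$. This is achieved by $\widehat\theta$ with a kernel satisfying A2 and $h=(\log n/n)^{1/(2\nu+d)}$.*

*(iii) If the functions $\Lambda_k(\cdot|x^*)$ are linearly dependent on $J(x^*)$ for some $x^*\in\mathcal C$, then $\mathcal R_n(M,\eta)\to1$ for all $M,\eta>0$.*

*Hence, if the left tails are also light, the rate $\psi_n$ is attainable on some $\mathcal V_\eta$ if and only if the conditional cumulative hazards are linearly independent at every $x$.*

## 4. Examples

We report no simulation. Instead, we check the assumptions exactly in the usual models.

**Gaussian errors.** Let $Z_k$ given $X=x$ have law $\mathcal N(m_k,\sigma_k^2)$. As $t\to-\infty$, $\Lambda_k(t|x)\sim\Phi((t-m_k)/\sigma_k)$. The ratio of two such functions tends to $0$ or $\infty$ unless their parameters agree. So A6 holds exactly when the pairs $(m_k,\sigma_k)$ are distinct at each $x$.

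With distinct variances, this is true whatever the regression functions are. It covers the design simulated by Bouhadjera et al. (2020), namely $Z=X+0.2\,\epsilon$ with $\mathcal N(c,1)$ censoring, once $X$ is restricted to a compact interval. The constant $c$ may be replaced by an unknown function of $X$ satisfying A4 and A5. If two risks have the same variance and their mean curves meet, Theorem 3(iii) applies instead.

**Errors bounded below.** Suppose that $\varepsilon_k\ge\alpha_k$ and that $\mathbb P(\varepsilon_k\le\alpha_k+s)\sim c_ks^{\beta_k}$ as $s\downarrow0$, with $c_k>0$ and distinct $\beta_k$. Gamma laws with different shapes are an example. If $\alpha_k+\mu_k(x)<\tau(x)$ for all $k$ and $x$, then A6 holds. Indeed, near the smallest left endpoint that appears in a linear combination, exactly one term dominates.

**Logistic errors.** Here $\Lambda_k(t|x)=\log(1+e^{(t-m_k)/\sigma_k})$, and A6 again holds if the pairs $(m_k,\sigma_k)$ are distinct at each $x$. In a nontrivial combination, take a term with the smallest $\sigma_k$. Its derivative has a pole at $m_k+i\pi\sigma_k$ that no other term has, whereas an e.p. is entire.

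**Assumption I2 cannot be dropped.** Let $A_1(s)=e^{\kappa s}$, so that $e^{Z_1}$ has a Weibull law. Let $\mu_1,\mu_2$ be bounded with a nonconstant difference. For small $b>0$, define

$$e^{-\kappa\tilde\mu_1}=e^{-\kappa\mu_1}-be^{-\kappa\mu_2},\qquad \tilde A_2(s)=A_2(s)+be^{\kappa s},$$

and keep everything else. The sum (1) is unchanged, while $\tilde\mu_1-\mu_1$ is not constant.

**Conditions (a)–(c) cannot all be dropped.** Let $X$ be uniform on $[0,1]$, with $\mu_1=0$, $\mu_2(x)=x$ and $e^{-\mu_3}=e^{-\mu_1}+e^{-\mu_2}$. Let $A$ be a Gaussian cumulative hazard. The triples $(A,A,A+e^s)$ and $(A+e^s,A+e^s,A)$ both satisfy I1 and I2, and they give the same sum (1).

## 5. Proofs and auxiliary results

Write $T_mF=F(\cdot-m)$ and $D=d/dt$. Derivatives are taken in the sense of Schwartz distributions, which we call generalized functions. A generalized function on an interval is an e.p. exactly when $P(D)$ annihilates it for some nonzero real polynomial $P$. We use two elementary facts.

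**(E1)** A generalized function that is an e.p. near each point of an interval is an e.p. on that interval. This follows by analytic continuation.

**(E2)** If an e.p. tends to $0$ at $-\infty$, all its exponents have positive real part. Indeed, dividing a nonzero e.p. by its dominant factor $|t|^je^{at}$ leaves a nonzero trigonometric sum plus $o(1)$, and such a sum does not tend to $0$. Consequently, an e.p. that is $o(e^{Mt})$ at $-\infty$ for every $M$ is zero.

**Lemma 1.** *Let $\mathcal F$ be a finite family of real generalized functions, each defined on an open interval. There is a countable subgroup $\Gamma$ of $\mathbb R$ with the following property. Let $F_1,\dots,F_N\in\mathcal F$, repetitions being allowed, and let $a_j,m_j\in\mathbb R$. Suppose that all the $T_{m_j}F_j$ are defined on an open interval $J$, and that $\sum_ja_jT_{m_j}F_j$ is an e.p. on $J$. Then, for every $m\in\mathbb R$, the partial sum*

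$$\sum_{j:\ m_j\in m+\Gamma}a_jT_{m_j}F_j$$

*is an e.p. on $J$.*

**Proof of Lemma 1.** *Step 1: there are countably many minimal relations.* Fix $N\ge2$, a tuple $(F_1,\dots,F_N)$ and an open interval $W$ with rational endpoints. Consider the vectors $u\in\mathbb R^N$ with $u_1=0$ for which all the $T_{u_j}F_j$ are defined on $W$, and put

$$\mathcal M(u)=\Big\{P\in\mathbb R[z]^N:\ \sum_jP_j(D)T_{u_j}F_j=0\text{ on }W\Big\}.$$

This is a module over $\mathbb R[z]$. Call $u$ *critical* if $\mathcal M(u)\neq\{0\}$ and every nonzero element of $\mathcal M(u)$ has all its coordinates nonzero. We show that there are countably many critical vectors.

If $u$ is critical, the map $P\mapsto P_1$ is injective on $\mathcal M(u)$, and its image is a nonzero ideal. Hence $\mathcal M(u)=\mathbb R[z]P^u$ for a unique $P^u$ whose first coordinate is monic. Fix the degrees $d_j=\deg P_j^u$. The corresponding pairs $(u,P^u)$ form a subset of a finite-dimensional space, so it suffices to show that each pair is isolated in this subset.

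Suppose that $(u,P)$ is a limit of other such pairs. Along a subsequence, their differences from $(u,P)$, divided by their norms, converge to some $(v,Q)\ne0$. We have

$$v_1=0,\qquad \deg Q_1<d_1,\qquad \deg Q_j\le d_j ,$$

with the convention $\deg0=-\infty$. For each test function $\phi$ on $W$, the map

$$(u',P')\mapsto\sum_j\langle P_j'(D)T_{u_j'}F_j,\phi\rangle$$

is smooth near $(u,P)$ and vanishes at all these pairs. Its derivative in the direction $(v,Q)$ is therefore zero. This says that $(Q_j-v_jzP_j)_j\in\mathcal M(u)$. So there is a polynomial $R$ with

$$Q_j-v_jzP_j=RP_j\qquad\text{for all }j.$$

For $j=1$, comparing degrees gives $R=0$. Then $Q_j=v_jzP_j$ with $P_j\ne0$, and comparing degrees again gives $v_j=0$ and $Q_j=0$. This contradicts $(v,Q)\ne0$.

Let $\Gamma$ be the group generated by the coordinates of all critical vectors, over all tuples and all $W$. It is countable.

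*Step 2: splitting a relation.* Fix $t\in J$. The germs of generalized functions at $t$ form a module over $\mathbb R[z]$, with $z$ acting as $D$. Its torsion elements are the germs of e.p. The quotient by them is torsion-free, so it embeds in a vector space over the field $\mathbb R(z)$. Let $\mathbf f_j$ be the image of $T_{m_j}F_j$ in this space. A subfamily of the $\mathbf f_j$ is dependent exactly when the corresponding germs satisfy a nontrivial relation $\sum_jP_j(D)T_{m_j}F_j=0$.

Let $\{\mathbf f_j:j\in B\}$ be a minimal dependent subfamily with $|B|\ge2$, and let $j_1$ be the first element of $B$. By minimality, $(m_j-m_{j_1})_{j\in B}$ is critical for a sufficiently small rational interval containing $t-m_{j_1}$. Thus the $m_j$, $j\in B$, lie in one coset of $\Gamma$. This is also true if $|B|=1$.

In a vector space, every linear relation is a sum of relations supported on minimal dependent subfamilies, by induction on its support. Hence the relation $\sum_ja_j\mathbf f_j=0$ holds separately on each coset. Each partial sum is therefore an e.p. near $t$, and (E1) concludes the proof. ∎

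Given a countable group $\Gamma$, call $x$ *generic* if $\mu_1(x),\dots,\mu_p(x)$ lie in distinct cosets of $\Gamma$. Under I1, almost every $x$ is generic. For $\theta\in\Theta_p$ satisfying A5, the level sets of $\mu_j-\mu_k$ are closed and nowhere dense. The generic points then form a residual set, which is dense by Baire's theorem.

**Lemma 2.** *Let $\theta$ and $\tilde\theta$ have $p$ and $q$ risks, and let $\Gamma$ be the group of Lemma 1 for the family $\{A_k,\tilde A_l\}$. Let $x$ be generic. Suppose that $S_{\tilde\theta}(\cdot|x)=S_\theta(\cdot|x)$ and that no $\Lambda_k(\cdot|x)$ is an e.p. on $J(x)$. Then $q\ge p$. If $q=p$, there is a unique permutation $\pi$ with $\tilde\mu_{\pi(k)}(x)-\mu_k(x)\in\Gamma$ for all $k$, and each $\tilde\Lambda_{\pi(k)}(\cdot|x)-\Lambda_k(\cdot|x)$ is an e.p. on $J(x)$.*

**Proof of Lemma 2.** The two follow-up periods coincide. Apply Lemma 1 to the identity $\sum_k\Lambda_k(\cdot|x)-\sum_l\tilde\Lambda_l(\cdot|x)=0$. The coset of $\mu_k(x)$ must contain some $\tilde\mu_l(x)$, since otherwise $\Lambda_k(\cdot|x)$ would be an e.p. These $p$ cosets are distinct, so $q\ge p$. If $q=p$, each of them contains $\tilde\mu_l(x)$ for exactly one $l$, and the partial sums give the last assertion. ∎

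**Proof of Theorem 1.** The hypotheses of Lemma 2 hold on a set of covariate values of probability one, so $q\ge p$. Let $q=p$.

Under (a), $\Lambda_k$ and $\tilde\Lambda_{\pi(k)}$ both lie between $0$ and $\Lambda$, which is $o(e^{Mt})$ at $-\infty$ for every $M$. Their difference vanishes by (E2).

Assume (c). Divide the set of probability one into countably many measurable pieces, on each of which $\pi$ and the numbers $\gamma_k=\tilde\mu_{\pi(k)}(x)-\mu_k(x)\in\Gamma$ are constant. Take a piece $\Omega$ of positive probability. Let $E_k$ be the e.p. that agrees with $T_{\gamma_k}\tilde A_{\pi(k)}-A_k$ near $-\infty$. For $x\in\Omega$ and $t\in J(x)$,

$$\tilde\Lambda_{\pi(k)}(t|x)-\Lambda_k(t|x)=E_k(t-\mu_k(x)),\qquad \sum_kE_k(t-\mu_k(x))=0 .$$

Suppose that some $E_k$ is nonzero. Take an exponent $z$ that occurs, and the largest $j$ such that $t^je^{zt}$ occurs in one of the $E_k$. Let $a_k$ be its coefficient in $E_k$. By (E2), $\operatorname{Re}z>0$. The coefficient of $t^je^{zt}$ in the last identity gives $\sum_ka_ke^{-z\mu_k(x)}=0$ on $\Omega$, contrary to (c).

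Finally, (b) implies (c). This is clear for $p=1$. For $p=2$, taking moduli in $a_1e^{-z\mu_1(x)}=-a_2e^{-z\mu_2(x)}$ leaves at most one value for $\mu_1(x)-\mu_2(x)$, and I1 applies. ∎

**Proof of Proposition 2.1.** For $h\le1/2$ and $x\in\mathcal C$, the set $\{u:x+hu\in\mathcal C\}$ contains an orthant of the unit ball. By A2 and A3, the eigenvalues of $\mathbb EM_n(x)$ lie between two positive constants.

Each entry of $M_n(x)$ is an average of independent terms whose absolute values and variances are at most $Ch^{-d}$. By Bernstein's inequality, it deviates from its mean by more than a fixed amount with probability at most $2e^{-cnh^d}$. It is also Lipschitz in $x$, with constant $Ch^{-d-1}\le Cn^2$. Take a union bound over a grid of mesh $n^{-3}$. For large $n$, outside an event of probability $n^{-2}/2$, all the eigenvalues of all the $M_n(x)$ lie in $[c,C]$. Then $w_i(x)=0$ for $|X_i-x|>h$, and

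$$\sum_iw_i=1,\quad \sum_iw_i(X_i-x)=0,\quad \sum_i|w_i|\le C,\quad \sum_iw_i^2\le\frac C{nh^d}. \tag{2}$$

Moreover, $\sum_i|w_i(x)-w_i(x')|\le Cn^2|x-x'|$. We condition on such a design.

The stochastic term is

$$N(x)=\int\Big|\sum_iw_i(x)\big(\mathbf 1_{\{Y_i>t\}}-S_\theta(t|X_i)\big)\Big|e^{-|t|}dt .$$

Its mean is at most $(\sum_iw_i^2)^{1/2}$, and changing $Y_i$ changes it by at most $2|w_i|$. The bounded differences inequality (McDiarmid, 1989) gives

$$\mathbb P\big(N(x)>\mathbb EN(x)+u\big)\le\exp\Big(-\frac{u^2}{2\sum_iw_i^2}\Big).$$

Using the same grid, we get $\sup_xN(x)\le C\sqrt{\log n/(nh^d)}$ outside an event of probability $n^{-2}/2$.

For the bias, put $\Psi(m)=\prod_kT_{m_k}\overline F_k$ and $\mu=(\mu_1,\dots,\mu_p)$, so that $S_\theta(\cdot|x)=\Psi(\mu(x))$. The function $G_k=T_{m_k+u_k}\overline F_k-T_{m_k}\overline F_k$ satisfies $\|G_k\|_{L^1}\le|u_k|$. Hence $\|\Psi(m+u)-\Psi(m)\|_{L^1}\le\sum_k|u_k|$, and the bias is $O(h^\nu)$ when $\nu\le1$.

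When $\nu>1$, only the coordinates with $\mu_k\not\equiv0$ vary. For these, A4 gives $\|G_k\|_\infty\le C|u_k|$ and $\|G_k-u_kT_{m_k}f_k\|_{L^1}\le Cu_k^2$. Expanding the product, we obtain

$$\Big\|\Psi(m+u)-\Psi(m)-\sum_ku_k\,T_{m_k}f_k\prod_{j\ne k}T_{m_j}\overline F_j\Big\|_{L^1}\le C|u|^2 .$$

Take $m=\mu(x)$ and $u=\mu(X_i)-\mu(x)$. By (2), $|\sum_iw_i(\mu_k(X_i)-\mu_k(x))|\le Ch^\nu$, and the remainders contribute $O(h^2)$. The bias is again $O(h^\nu)$. ∎

**Proof of Proposition 2.2.** Apply Lemma 2 at a generic point $x_1$. It gives $q=p$. Relabel the risks so that the permutation at $x_1$ is the identity, and put

$$\gamma_k=\tilde\mu_k(x_1)-\mu_k(x_1)\in\Gamma,\qquad E_k=T_{\gamma_k}\tilde A_k-A_k .$$

Let $\Omega$ be the set of $x$ such that, for all $k$, $\tilde\mu_k(x)-\mu_k(x)=\gamma_k$ and $E_k$ is an e.p. on $(-\infty,\tau(x)-\mu_k(x))$. This set contains $x_1$. It is closed by (E1), because $\tau$ is continuous with values in $(-\infty,+\infty]$. We show that it is open in $\mathcal C$.

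Let $x_2\in\Omega$. Choose $P\ne0$ such that $P(D)$ annihilates every $E_k$ on the corresponding half-line. By A6, the generalized functions $DP(D)\Lambda_k(\cdot|x_2)$ are linearly independent on $J(x_2)$. So there are test functions $\phi_1,\dots,\phi_p$ on $J(x_2)$ for which the smooth map

$$\Xi(m)=\Big(\sum_k\langle P(D)T_{m_k}A_k,\phi_i\rangle\Big)_{1\le i\le p}$$

has an invertible derivative at $\mu(x_2)$. For $x$ near $x_2$, apply $P(D)$ to the identity

$$\sum_kT_{\mu_k(x)}A_k=\sum_kT_{\tilde\mu_k(x)-\gamma_k}(A_k+E_k)$$

and test against the $\phi_i$. This gives $\Xi(\mu(x))=\Xi(\tilde\mu(x)-\gamma)$. By the inverse function theorem, $\tilde\mu-\mu=\gamma$ on a neighbourhood of $x_2$.

At the generic points of this neighbourhood, the permutation of Lemma 2 is therefore the identity, so these points belong to $\Omega$. They are dense and $\Omega$ is closed, so $\Omega$ contains the neighbourhood. By connectedness, $\Omega=\mathcal C$. Evaluating at $x=0$ gives $\gamma=0$. ∎

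**Proof of Proposition 2.3.** *Step 1: compactness.* Since $\ell\le2L$ on $\Theta_p$, the failure of either assertion gives sequences $\theta_n\to\theta$ and $\tilde\theta_n\in\Theta_q$, with $q\le p$ fixed, such that

$$\rho_n:=\|S_{\tilde\theta_n}-S_{\theta_n}\|\to0 .$$

In the first case $q<p$. In the second, $q=p$ and $\ell(\tilde\theta_n,\theta_n)>n\rho_n$.

By the theorems of Arzelà–Ascoli and Helly, we can pass to a subsequence along which the regression functions of $\tilde\theta_n$ converge uniformly, and its error survival functions converge at the continuity points of right-continuous monotone limits. For each $x$, the product of the shifted limits equals $S_\theta(\cdot|x)$ almost everywhere, hence everywhere. Letting $t\to-\infty$ shows that no limit has mass at $-\infty$. So the limit is an element of $\Theta_q$ with the same survival function as $\theta$. Proposition 2.2 gives $q=p$, which proves the first assertion.

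It also shows that $\tilde\mu_{k,n}\to\mu_k$ uniformly, after relabelling. Put

$$e_n=\max_k\|\tilde\mu_{k,n}-\mu_{k,n}\|_\infty,\qquad g_{k,n}=\frac{\tilde\mu_{k,n}-\mu_{k,n}}{e_n},\qquad g_n=(g_{k,n})_k .$$

Then $0<e_n\to0$ and $\rho_n=o(e_n)$.

To take limits at all points simultaneously, fix a free ultrafilter on the integers, and write $\operatorname{Lim}$ for limits along it. A sequence $F_n$ that is bounded in $L^1_{loc}$ has such a limit in the sense of generalized functions. Since test functions are uniformly continuous, $\operatorname{Lim}T_{m_n}F_n=T_m\operatorname{Lim}F_n$ when $\operatorname{Lim}m_n=m$. Set $g(x)=\operatorname{Lim}g_n(x)$. We shall prove the following.

*Claim.* Each $x^*\in\mathcal C$ has a relatively open neighbourhood $\mathcal N$ such that $g$ equals a constant $g^*$ on a residual subset of $\mathcal N$. Moreover, $\operatorname{Lim}g_n(x_n)=g^*$ whenever $\operatorname{Lim}x_n=x^*$.

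The Claim gives $g^*=g(x^*)$. Two residual subsets of a nonempty open set meet, so $g$ is locally constant. Hence $g\equiv g(0)=0$. Now choose $x_n$ with $\max_k|g_{k,n}(x_n)|=1$, and let $x^*=\operatorname{Lim}x_n$. The Claim gives $g(x^*)\ne0$, a contradiction. It remains to prove the Claim.

*Step 2: linearization near $x^*$.* Subtract the constant $\mu_k(x^*)$ from $\mu_k$, $\mu_{k,n}$ and $\tilde\mu_{k,n}$, and add it to the corresponding errors. This changes neither the conditional laws nor $g_n$, and now $\Lambda_k(\cdot|x^*)=A_k$.

For $b<\tau(x^*)$, consider the space of vectors $a$ such that $\sum_ka_kA_k$ is an e.p. on $(-\infty,b)$. These spaces decrease as $b$ increases, and their intersection is $\{0\}$ by A6 and (E1). So the space is $\{0\}$ for all sufficiently large $b<\tau(x^*)$. Fix such a $b$, choose $\eta>0$ with $b+(2p+3)\eta<\tau(x^*)$, and put

$$H_j=(-\infty,b+j\eta).$$

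Let $\mathcal N=\{x\in\mathcal C:\max_k|\mu_k(x)|<\eta/2\}$. For large $n$, $|\mu_{k,n}|$ and $|\tilde\mu_{k,n}|$ are smaller than $\eta$ on $\mathcal N$.

The functions $S_{\theta_n}(\cdot|x^*)$ and $S_{\tilde\theta_n}(\cdot|x^*)$ are monotone and converge to $S_\theta(\cdot|x^*)$ in $L^1_{loc}$. For large $n$ they are therefore bounded away from $0$ on $H_{2p+3}$. It follows that all the $A_{k,n}$ and $\tilde A_{k,n}$ are uniformly bounded on $H_{2p+2}$. Hence $A_{k,n}\to A_k$ in $L^1_{loc}(H_{2p+2})$. Also, the total cumulative hazards satisfy $\tilde\Lambda_n(\cdot|x)-\Lambda_n(\cdot|x)=O(\rho_n)$ in $L^1_{loc}(H_{2p+1})$, uniformly in $x\in\mathcal N$.

Put $U_{k,n}=(\tilde A_{k,n}-A_{k,n})/e_n$. For $x\in\mathcal N$ we have, on $H_{2p+1}$,

$$R_n(x):=\sum_kT_{\tilde\mu_{k,n}(x)}U_{k,n}=\sum_k\frac{T_{\mu_{k,n}(x)}A_{k,n}-T_{\tilde\mu_{k,n}(x)}A_{k,n}}{e_n}+\frac{\tilde\Lambda_n(\cdot|x)-\Lambda_n(\cdot|x)}{e_n}.$$

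The $A_{k,n}$ are monotone and bounded, so $R_n(x)$ is bounded in $L^1_{loc}(H_{2p+1})$, uniformly in $x\in\mathcal N$. Moving the shifts onto a test function shows that, if $\operatorname{Lim}x_n=x\in\mathcal N$,

$$\operatorname{Lim}R_n(x_n)=\sum_k\big(\operatorname{Lim}g_{k,n}(x_n)\big)\,T_{\mu_k(x)}A_k' . \tag{3}$$

*Step 3: elimination of the error laws.* The individual $U_{k,n}$ need not be bounded. We control them after applying a difference operator.

Let $\Gamma$ be the group of Lemma 1 for the family $\{A_k'\}$. For $y=(y_1,\dots,y_p)\in\mathcal N^p$ and a permutation $\pi$, put $s_\pi=\sum_i\mu_{\pi(i)}(y_i)$. If $\pi\ne\pi'$, then by A5 the function $y\mapsto s_\pi-s_{\pi'}$ is not constant on any nonempty open set. By Baire's theorem we can fix $y$ such that the $s_\pi$ lie in distinct cosets of $\Gamma$. Shifts commute, so we may define

$$\Delta_n=\det\big(T_{\tilde\mu_{k,n}(y_i)}\big)_{i,k}=\sum_\pi\operatorname{sgn}(\pi)T_{s_{\pi,n}},\qquad \Delta=\sum_\pi\operatorname{sgn}(\pi)T_{s_\pi}.$$

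Here $s_{\pi,n}=\sum_i\tilde\mu_{\pi(i),n}(y_i)\to s_\pi$, and $|s_{\pi,n}|<p\eta$.

By Cramer's rule, $\Delta_nU_{k,n}$ is a signed sum of $p!$ translates of the functions $R_n(y_i)$, each by at most $(p-1)\eta$. Therefore

$$\Delta_nU_{k,n}\ \text{ is bounded in }L^1_{loc}(H_{p+2}). \tag{4}$$

Let $V_k=\operatorname{Lim}\Delta_nU_{k,n}$ and $B_k=\Delta A_k'$. Apply $\Delta_n$ to $R_n(x_n)$ and use (3). Whenever $\operatorname{Lim}x_n=x\in\mathcal N$, we obtain

$$\sum_kT_{\mu_k(x)}V_k=\sum_k\big(\operatorname{Lim}g_{k,n}(x_n)\big)\,T_{\mu_k(x)}B_k\qquad\text{on }H_{p+1}. \tag{5}$$

We also have

$$\sum_ka_kB_k\ \text{ is an e.p. on }H_p\ \Longrightarrow\ a=0 . \tag{6}$$

Indeed, Lemma 1 separates the terms of $\sum_\pi\operatorname{sgn}(\pi)T_{s_\pi}\sum_ka_kA_k'$ according to $\pi$. So $\sum_ka_kA_k'$ is an e.p. on $H_0$, and then so is $\sum_ka_kA_k$. The choice of $b$ gives $a=0$.

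*Step 4: proof of the Claim.* Let $x\in\mathcal N$ be generic for the group of Lemma 1 attached to the family $\{V_k,B_k\}$. Use (5) with $x_n=x$. By Lemma 1, each $V_k-g_k(x)B_k$ is an e.p. on $H_p$. By (6), at most one value of $g_k(x)$ has this property. So $g$ equals a constant $g^*$ at all the generic points of $\mathcal N$.

Let $x\to x^*$ through generic points in (5). This gives $\sum_kV_k=\sum_kg_k^*B_k$ on $H_{p+1}$. If $\operatorname{Lim}x_n=x^*$, then (5) gives

$$\sum_k\big(\operatorname{Lim}g_{k,n}(x_n)-g_k^*\big)B_k=0 ,$$

and (6) proves the Claim. ∎

**Proof of Proposition 2.4.** Fix $x^*$ and repeat Steps 2 and 3 with $\theta_n=\theta$, the given $e_n$, and $b>t_1$. The proof of (4) used only that $\rho_n$ and $\max_k\|\tilde\mu_{k,n}-\mu_k\|_\infty$ are $O(e_n)$. So (4) holds.

Choose $a<b$ such that all the $A_k$ vanish on $(-\infty,a+\eta)$. For $s<a$,

$$0\le U_{k,n}(s)\le e_n^{-1}\,\tilde\Lambda_n\big(s+\tilde\mu_{k,n}(x^*)\,\big|\,x^*\big).$$

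Since $\Lambda(\cdot|x^*)$ vanishes on $(-\infty,a+\eta)$, the sequence $U_{k,n}$ is bounded in $L^1_{loc}(-\infty,a)$.

The $s_\pi$ are distinct. Let $s_{\pi_0}$ be the smallest. There is $c>0$ such that $s_{\pi,n}-s_{\pi_0,n}\ge c$ for all $\pi\ne\pi_0$ and all large $n$. For $s\in H_2$,

$$|U_{k,n}(s)|\le\big|(\Delta_nU_{k,n})(s+s_{\pi_0,n})\big|+\sum_{\pi\ne\pi_0}\big|U_{k,n}\big(s-(s_{\pi,n}-s_{\pi_0,n})\big)\big| .$$

With (4), this extends boundedness in $L^1_{loc}$ from any half-line $(-\infty,a')\cap H_2$ to $(-\infty,a'+c)\cap H_2$. After finitely many steps, $U_{k,n}$ is bounded in $L^1_{loc}(H_2)$. Consequently,

$$\tilde\Lambda_{k,n}(\cdot|x)-\Lambda_k(\cdot|x)=e_nT_{\tilde\mu_{k,n}(x)}U_{k,n}+\big(T_{\tilde\mu_{k,n}(x)}-T_{\mu_k(x)}\big)A_k$$

is $O(e_n)$ in $L^1[t_0,t_1]$, uniformly in $x\in\mathcal N$. The same bound holds for the survival functions. Finitely many such neighbourhoods cover $\mathcal C$. ∎

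**Proof of Theorem 2.** By Proposition 2.1 and the Borel–Cantelli lemma, almost surely $\|\widehat S-S_\theta\|\le Cr_n$ for all large $n$. Since $r_n\to0$, we then have $D_n(p)\le\sqrt{r_n}$ for large $n$. Proposition 2.3 gives $D_n(q)\ge c-Cr_n>\sqrt{r_n}$ for $q<p$. Hence $\widehat p=p$, and

$$\|S_{\widehat\theta}-S_\theta\|\le2Cr_n+1/n=O(r_n).$$

Propositions 2.3 and 2.4, applied to each such sample path, give the two rates. ∎

**Proof of Theorem 3.** A density with finite Fisher information has bounded variation. So Propositions 2.1 and 2.3 hold uniformly on $\mathcal V_\eta$ for small $\eta$, and the preceding argument proves (ii).

*Step 1: Hellinger distances.* Fix $v\in\mathbb R^p$ with $\max_k|v_k|=1$. Let $Y_m=\min_k(m_k+\varepsilon_k)$ have density $q_m$, and put

$$\zeta=-\sum_kv_k\frac{f_k'}{f_k}(\varepsilon_k),\qquad I(m)=\mathbb E\big[\mathbb E(\zeta|Y_m)^2\big]\le\mathbb E\zeta^2<\infty .$$

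The joint density of $(m_k+\varepsilon_k)_k$ is continuously differentiable in $m$ as an element of $L^1$. The same is therefore true of $q_m$. Its derivative in the direction $v$ is $\dot q_m(t)=\mathbb E(\zeta|Y_m=t)\,q_m(t)$. For $u>0$, integration along a segment and the Cauchy–Schwarz inequality give

$$\int\big(\sqrt{q_{m+uv}}-\sqrt{q_m}\big)^2\le\frac{u^2}4\sup_{0\le s\le u}I(m+sv). \tag{7}$$

The joint densities satisfy the same inequality with $\mathbb E\zeta^2$ in place of $I$.

In case (iii), choose $v$ with $\sum_kv_k\Lambda_k(\cdot|x^*)=0$ on $J(x^*)$, and let $m^*=\mu(x^*)$. Then

$$\int_t^\infty\dot q_{m^*}=\sum_kv_kf_k(t-m_k^*)\prod_{j\ne k}\overline F_j(t-m_j^*).$$

For $t<\tau(x^*)$, this equals $S_\theta(t|x^*)\sum_kv_k\Lambda_k'(t|x^*)=0$. For $t>\tau(x^*)$, every term vanishes. So $\dot q_{m^*}=0$, and $\mathbb E|\mathbb E(\zeta|Y_m)|=\|\dot q_m\|_{L^1}\to0$ as $m\to m^*$. The variables $\mathbb E(\zeta|Y_m)^2$ are bounded by $\mathbb E(\zeta^2|Y_m)$, so they are uniformly integrable. Hence $I(m)\to0$ as $m\to m^*$.

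In both cases there are $I_0>0$ and a cube $\mathcal Q\subset\mathcal C$ such that the left side of (7) is at most $I_0u^2$, for all $m\in\mu(\mathcal Q)$ and all small $u\ge0$. In case (i), take any $v$, $I_0=\mathbb E\zeta^2$ and $\mathcal Q=\mathcal C$; the bound then holds for complete data as well. In case (iii), $I_0$ can be arbitrarily small.

*Step 2: testing.* Place $N\ge|\mathcal Q|/(2b^d)$ disjoint open cubes $x_j+(0,b)^d$ in $\mathcal Q$, where $b\to0$ is chosen below. Let $\varphi\ge0$ be smooth, compactly supported in $(0,1)^d$, with maximum $1$. For $\beta\in\{0,1\}^N$, let $\theta^\beta$ have the error laws of $\theta$ and the regression functions

$$\mu^\beta(x)=\mu(x)+ab^\nu v\sum_j\beta_j\,\varphi\Big(\frac{x-x_j}b\Big).$$

Take $a>0$ small, depending only on $\varphi$, $\nu$ and $L-\max_k\|\mu_k\|_\nu$. Then all the $\theta^\beta$ belong to $\mathcal V_\eta$ for small $b$. The functions $\mu_k$ are distinct by A5, so for small $b$ we have $\ell(\theta^\beta,\theta^{\beta'})=ab^\nu$ whenever $\beta\ne\beta'$. An estimator with loss at most $ab^\nu/3$ therefore recovers $\beta$.

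Give $\beta$ the uniform prior and condition on the design. By A3, with probability tending to one, at least half of the small cubes contain at most $C_1nb^d$ points each. Here $C_1$ depends only on the upper bound for the design density. In such a cube, the Hellinger affinity $\varrho$ between the laws of the responses for $\beta_j=0$ and $\beta_j=1$ satisfies

$$\varrho\ge\big(1-I_0a^2b^{2\nu}/2\big)^{C_1nb^d}\ge\exp\big(-C_1I_0a^2nb^{2\nu+d}\big).$$

The Bayes probability of misclassifying $\beta_j$ is at least $\varrho^2/4$, by Le Cam's inequality $\int\min(q,q')\ge\frac12\big(\int\sqrt{qq'}\big)^2$.

Put $\alpha=d/(2\nu+d)$ and choose $b$ so that $C_1I_0a^2nb^{2\nu+d}=(\alpha/4)\log n$. Then $\varrho^2\ge n^{-\alpha/2}$ and $N\ge n^{\alpha-o(1)}$. Given the design, the classification problems in different cubes are independent. So the probability of recovering $\beta$ is at most

$$\big(1-n^{-\alpha/2}/4\big)^{N/2}+o(1)\longrightarrow0 .$$

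Finally, $ab^\nu/3=c\,I_0^{-\nu/(2\nu+d)}\psi_n$, where $c$ does not depend on $I_0$, $\mathcal Q$ or $\eta$. This proves (i). Since $I_0$ is arbitrarily small in case (iii), it proves (iii) too. The last assertion of the theorem follows from (ii), (iii) and (E2). ∎

## Concluding remarks

For independent risks that follow location models, the covariate can replace the censoring indicator, even when the number of risks is unknown and all of them depend on the covariate. Under A1–A6, the absence of labels leaves the uniform rate unchanged. Proposition 2.3 does not involve the smoother, so the same projection transfers to the regression functions the rate of any other estimator of $S_\theta$ in the norm $\|\cdot\|$.

The results have several limits. The estimator uses $\nu$ and $L$. It is defined by a nonconvex minimization, for which we give no algorithm. The constant in Proposition 2.3 comes from compactness and is not explicit. Finally, we have shown that exponential polynomial hazards cannot be allowed in general, but we have not determined which of them prevent identification.
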